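\documentclass[journal]{IEEEtran}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{The exact overshoot exponent of linear distributed observers, with application to prespecified-time control of battery energy storage systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In observer-based control of battery energy storage systems, each unit divides by its own estimate of the average stored energy, so that estimate must stay away from zero throughout the transient. This paper determines how far such estimates can overshoot on undirected networks of up to $N$ units with normalized, polynomially bounded weights. Consider any linear time-invariant protocol that is identical at all units, is not tuned to the network, and has a uniformly bounded step response in the Euclidean norm. Its worst peak at a single unit is shown to be $N^{\gamma+o(1)}$, with an explicit formula for $\gamma\in[0,1/2]$. The exponent vanishes exactly when no directed ring makes the response grow exponentially. If the protocol finds the average from every initial state and keeps its states bounded, then $\gamma\ge\gamma_*=(2-\sqrt2)/4$. The linear part of the prespecified-time observer of Yang, Liang, Wang and Liu attains this value. Consequently, for constant demand and short deadlines, $N^{-\gamma_*+o(1)}$ is the largest relative spread of stored energies for which an observer of this class keeps the unit powers within a fixed rating on every network.
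\end{abstract}

\section{Introduction}

A microgrid relies on storage to close the gap between generation and load. A battery energy storage system (BESS) does so with many units of unequal capacity and charge. Together they must deliver a requested power, and none should run empty or full before the others.

A standard rule gives each unit a power proportional to its stored energy divided by the average stored energy \cite{xing}. No unit knows this average. It is therefore estimated by a dynamic average consensus observer, which converges asymptotically or in finite time in \cite{meng}, and at a deadline chosen by the user in the work of Yang, Liang, Wang and Liu \cite{yang}. Related observer-based designs remain in use \cite{maithripala,zhang}. The observer of \cite{yang} is initialization-free, meaning that it finds the average from any internal state, and its linear gain needs no knowledge of the network. Convergence does not make such a scheme safe, however. The estimate is a denominator, and the power command becomes unbounded if one estimate crosses zero on its way to the correct value. The relevant quantity is thus the peak error at the worst unit.

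Little is known about this peak. Initialization-free observers go back at least to \cite{freeman} and are surveyed in \cite{kia}. In the known linear designs, combining this property with bounded states takes two Laplacian operations \cite{kia,ridgley}. Their usual analysis is modal. It controls the Euclidean norm and leaves a factor between $1$ and $\sqrt N$ undetermined at an individual unit. The error of the observer in \cite{yang} is governed by $e^{-tL^2}$, where $L$ is the graph Laplacian. Gregorio and Mugnolo \cite{gregorio} showed that this semigroup is a contraction in the maximum norm only on complete graphs, which leaves open how large it can be. For other network systems, there are sufficient conditions and particular designs that give maximum-norm bounds independent of $N$ \cite{besselink,hansson}, and there are classes that lose stability as the network grows \cite{tegling}. We know of no result that gives the growth rate of the peak for a general protocol.

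This paper gives that rate for linear protocols that are identical at all units and are not tuned to the network. The contributions are as follows.
\begin{enumerate}
\item If the Euclidean peak is uniformly bounded, the worst peak at a unit over undirected networks with normalized, polynomially bounded weights is $N^{\gamma+o(1)}$. The exponent $\gamma$ is read off from the \emph{complex} Laplacian eigenvalues that would destabilize the protocol, although undirected networks have only real ones (Theorem~\ref{thm:law}).
\item Every initialization-free average observer with bounded states has a peak of at least $N^{\gamma_*-o(1)}$ on some $4$-regular network, where
\[
\gamma_*=\frac{2-\sqrt2}{4}=0.1464\ldots
\]
This holds for any number of states and communication rounds. The linear part of the observer in \cite{yang} attains the exponent (Theorem~\ref{thm:free}).
\item For constant demand and short deadlines, the same exponent gives the sharp threshold on the spread of stored energies that the closed loop tolerates (Theorem~\ref{thm:bess}).
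\end{enumerate}

Section II describes the networks, the BESS and the observers. Section III proves the formula for the peak. Section IV treats initialization-free observers and the closed loop. Section V works out examples, and Section VI concludes.

\section{Preliminaries and system description}

\subsection{Preliminaries}

A network is a connected undirected graph with positive link weights $a_{ij}$ and Laplacian $(Lf)_i=\sum_j a_{ij}(f_i-f_j)$. Let $\mathcal L_N$ be the set of Laplacians of networks with at most $N$ units, link weights at least $N^{-2}$, and weighted degrees at most $1-N^{-2}$. It contains every connected graph on at most $N$ vertices, with Metropolis weights or with the common weight $1/N$.

For $L\in\mathcal L_N$, the matrix $W=I-L$ is symmetric and stochastic, and the nonzero eigenvalues of $L$ satisfy
\begin{equation}\label{eq:gap}
N^{-4}\le\lambda\le 2-N^{-4}.
\end{equation}
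The upper bound follows from the degrees. For the lower bound, a real unit vector $f\perp\one$ has an entry of modulus at least $N^{-1/2}$, joined to an entry of the opposite sign by fewer than $N$ links. The Cauchy--Schwarz inequality gives $f^TLf\ge N^{-4}$.

The symbol $\|\cdot\|_p$ denotes the $\ell^p$ norm on complex vectors and the induced matrix norm, and $J$ is the orthogonal projection onto $\one$. The letters $c,c'$ denote positive constants that do not depend on $N$ and may change from line to line.

\subsection{System description}

As in \cite{yang}, let $x_i$ be the energy that unit $i$ can still deliver when discharging, or absorb when charging. Let $p_i$ be its power, measured in the direction of operation. Write $x_a$ for the average of the $x_i$ and $p_a>0$ for the desired power per unit. If $y_i$ is the estimate of $x_a$ held by unit $i$, the controlled units obey
\begin{equation}\label{eq:bess}
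\dot x_i=-p_i,\qquad p_i=\frac{x_i}{y_i}\,p_a .
\end{equation}
To isolate the effect of $y$, we take $p_a$ constant and known to all units. The average observer of \cite{yang} is
\begin{equation}\label{eq:yang}
\dot z=-k(t)Ly-\beta\,\mathrm{sign}(Ly),\qquad y=x+Lz,
\end{equation}
where $k(t)=g/(t_b-t)$, $g>0$, and $t_b$ is the deadline. A common factor in the link weights can be absorbed into $z$, $g$ and $\beta$.

We study the general linear protocol
\begin{equation}\label{eq:protocol}
\dot z=A(L)z+B(L)u,\qquad y=C(L)z+D(L)u.
\end{equation}
Each unit has a scalar input $u_i$, a scalar output $y_i$ and a finite-dimensional state $z_i$. Here $A(\lambda)=\sum_kA^{(k)}\lambda^k$ is a real matrix polynomial, $A(L)=\sum_kL^k\otimes A^{(k)}$, and likewise for $B,C,D$. \emph{These polynomials do not depend on the network or on $N$.} Each power of $L$ is one round of broadcasts to neighbors.

The prespecified-time version of (\ref{eq:protocol}) is
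\begin{equation}\label{eq:pt}
\begin{aligned}
\dot z&=k(t)\big(A(L)z+B(L)x\big)+v(t),\\
y&=C(L)z+D(L)x,
\end{aligned}
\end{equation}
where $v$ is any measurable term with $\|v\|_\infty\le\beta$, such as a signum feedback. Observer (\ref{eq:yang}) has this form with
\begin{equation}\label{eq:bilap}
A=-\lambda^2,\quad B=-\lambda,\quad C=\lambda,\quad D=1 .
\end{equation}

For $z(0)=0$ and constant $u$, the output of (\ref{eq:protocol}) is $h(t,L)u$, where
\[
h(t,\lambda)=D(\lambda)+C(\lambda)\int_0^te^{\tau A(\lambda)}\,d\tau\,B(\lambda)
\]
is entire in $\lambda$. The trivial case $h\equiv0$ is excluded. Define the \emph{peak}
\[
\Gamma(L)=\sup_{t\ge0}\|h(t,L)\|_\infty,\qquad
\Gamma_N=\sup_{L\in\mathcal L_N}\Gamma(L).
\]
The gain $k(t)$ only reparametrizes time, so it does not change the peak.

The following two assumptions are used separately.

\begin{assumption}[Bounded Euclidean peak]\label{as:euclid}
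There is a constant $M$ with $|h(t,\lambda)|\le M$ for all $t\ge0$ and $\lambda\in[0,2]$.
\end{assumption}

This says that $\|h(t,L)\|_2\le M$ for all $N$ and all $L\in\mathcal L_N$. It implies $\Gamma_N\le M\sqrt N$.

\begin{assumption}[Initialization-free averaging]\label{as:free}
On every connected simple $4$-regular graph with link weights $1/5$, for every $z(0)$ and every constant $u$, the state of (\ref{eq:protocol}) is bounded and $y(t)\to Ju$.
\end{assumption}

\begin{problem}
Determine the growth of $\Gamma_N$ under Assumption~\ref{as:euclid}. Find the slowest growth compatible with Assumption~\ref{as:free}, and the resulting limit on the spread of the energies $x_i(0)$ in (\ref{eq:bess}).
\end{problem}

\section{Worst-case peak of a linear protocol}

The Laplace transform of $h$ is
\[
H(s,\lambda)=\frac{D+C(sI-A)^{-1}B}{s}=\frac{P(s,\lambda)}{Q(s,\lambda)} ,
\]
where $P,Q$ are coprime polynomials in $(s,\lambda)$. As $Q$ divides $s\det(sI-A(\lambda))$, it can be taken monic in $s$. Following the idea of the master stability function \cite{pecora}, define the \emph{unstable set}
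\[
\mathcal U=\{\lambda\in\mathbb C:\ Q(s,\lambda)=0\text{ for some }s\text{ with }\re s>0\}.
\]
It is open by continuity of roots. Call $\lambda$ \emph{generic} if $P(\cdot,\lambda)$ and $Q(\cdot,\lambda)$ have no common root. The resultant of $P$ and $Q$ in $s$ is a nonzero polynomial, so all but finitely many $\lambda$ are generic.

For $q>1$ and $\zeta\in\mathbb C$, put
\begin{equation}\label{eq:Lambda}
\Lambda(q,\zeta)=1-\frac{q^{\zeta}+q^{1-\zeta}}{q+1}
=1-\frac{\cosh a\eta}{\cosh a},
\end{equation}
where $q=e^{2a}$ and $\eta=1-2\zeta$. The \emph{overshoot exponent} of the protocol is
\begin{equation}\label{eq:gamma}
\gamma=\sup\big\{\re\zeta:\ q>1,\ 0<\re\zeta<\tfrac12,\ \Lambda(q,\zeta)\in\mathcal U\big\},
\end{equation}
with $\sup\emptyset=0$.

For $0<\theta<1$ and $a\ge0$, let $E_{\theta,a}$ be the filled ellipse centered at $0$ with horizontal semiaxis $\cosh(\theta a)/\cosh a$ and vertical semiaxis $\sinh(\theta a)/\cosh a$. Thus $E_{\theta,0}=[-1,1]$. For $a>0$, the ellipse consists of the numbers $\cosh(a\eta)/\cosh a$ with $|\re\eta|\le\theta$. When $q=e^{2a}$ is an integer, it is the $\ell^p$ spectrum of the random walk on the $(q+1)$-regular tree, with $p=2/(1-\theta)$ \cite{figa}. The first lemma shows that the union
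\[
K_\theta=\bigcup_{a\ge0}E_{\theta,a}
\]
controls every undirected network.

\begin{lemma}\label{lem:lens}
Let $0<\theta<1$ and $p=2/(1-\theta)$.
\begin{enumerate}
\item $K_\theta$ is compact and convex. It equals $\{w_1+\ii w_2:|w_1|\le1,\ |w_2|\le\varphi(w_1)\}$, where $\varphi(\pm1)=0$, $\varphi(w_1)\ge\theta(1-|w_1|)/2$, and $\varphi$ is Lipschitz with constant $\theta/\sqrt{1-\theta^2}$. In particular, $1-K_\theta$ lies in the sector $|\arg\lambda|\le\arcsin\theta$.
\item If $1\le\kappa<1/\theta$, stretching $K_\theta$ vertically by the factor $\kappa$ gives a subset of $K_{\kappa\theta}$.
\item For every symmetric stochastic $W$ and every $w\notin K_\theta$,
\[
\|(wI-W)^{-1}\|_p\le 1/\operatorname{dist}(w,K_\theta).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The semiaxes are continuous in $a$ and tend to zero as $a\to\infty$, so $K_\theta$ is compact. Put $\nu=\sinh^2a$ and $F(\nu)=\sinh^2\theta a$. The maximum of $\re(e^{-\ii\psi}w)$ over $E_{\theta,a}$ is the square root of
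\begin{equation}\label{eq:support}
\frac{F(\nu)+\cos^2\psi}{1+\nu}.
\end{equation}
The derivative $F'(\nu)=\theta\sinh(2\theta a)/\sinh(2a)$ is strictly decreasing, since $a\coth a$ is increasing. Let $b>0$ be the maximum of (\ref{eq:support}) over $\nu\ge0$. The function $F(\nu)+\cos^2\psi-b(1+\nu)$ is nonpositive and strictly concave, so it has only one zero. If that zero is positive, the corresponding ellipse is strictly convex. If it is $\nu=0$, then $\cos\psi\ne0$. In both cases $\re(e^{-\ii\psi}w)$ has a unique maximizer on $K_\theta$. Hence every boundary point of the convex hull of $K_\theta$ belongs to $K_\theta$. Being star-shaped about $0$, the set $K_\theta$ is convex.

By symmetry, $K_\theta$ has the stated form with $\varphi$ even and concave. Take $\cos\psi=\theta$ in (\ref{eq:support}) and use $F(\nu)\le\theta^2\nu$. This gives
\[
\theta|w_1|+\sqrt{1-\theta^2}\,|w_2|\le\theta\quad\text{on }K_\theta .
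\]
The values $\varphi(\pm1)=0$ and the sector bound follow, and concavity gives the Lipschitz bound. Also $\varphi(0)\ge\sinh\theta/\cosh1\ge\theta/2$, and concavity gives the lower bound on $\varphi$.

2) This follows from $\kappa\sinh\theta a\le\sinh\kappa\theta a$ and $\cosh\theta a\le\cosh\kappa\theta a$.

3) We use the reduction to two points of \cite{liskevich,haase}. Let $\|f\|_p=1$ and $f_i^*=\bar f_i|f_i|^{p-2}$. By symmetry of $W$,
\begin{equation}\label{eq:twopoint}
\sum_if_i^*(Wf)_i=\sum_{i,j}W_{ij}\frac{|f_i|^p+|f_j|^p}{2}\,\chi_{ij},
\end{equation}
where $\chi_{ij}=(f_i^*f_j+f_j^*f_i)/(|f_i|^p+|f_j|^p)$, and $\chi_{ij}=0$ if $f_if_j=0$. If $f_j/f_i=e^{2a/p+\ii\phi}$ with $a,\phi$ real, then
\[
\chi_{ij}=\frac{\cosh(\theta a-\ii\phi)}{\cosh a}\in E_{\theta,|a|}.
\]
The coefficients of the $\chi_{ij}$ in (\ref{eq:twopoint}) are nonnegative and sum to one. By part 1), the sum lies in $K_\theta$. H\"older's inequality now gives
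\[
\|(wI-W)f\|_p\ge\Big|w-\sum_if_i^*(Wf)_i\Big|\ge\operatorname{dist}(w,K_\theta).
\]
\end{IEEEproof}

The next lemma is a scalar form of the Kreiss matrix theorem. Its proof is the argument of LeVeque and Trefethen \cite{leveque}.

\begin{lemma}\label{lem:kreiss}
Let $f(t)$ be continuous, with a strictly proper rational Laplace transform $F$ of degree at most $m$. If $|F(s)|\le b/\re s$ for $\re s>0$, then $|f(t)|\le4mb$ for all $t\ge0$.
\end{lemma}

\begin{IEEEproof}
For $t>0$,
\[
tf(t)=-\frac1{2\pi\ii}\int_{\re s=1/t}e^{st}F'(s)\,ds .
\]
On this line $|F|\le bt$. The real and imaginary parts of $F$ are real rational functions of $\im s$ of degree at most $2m$. Each is constant or takes every value at most $2m$ times, so each has total variation at most $4mbt$. Thus $|f(t)|\le 8emb/(2\pi)\le4mb$. The case $t=0$ follows by continuity.
\end{IEEEproof}

Two further lemmas give the lower bound. The first turns an unstable complex eigenvalue into a test on the resolvent of $L$.

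\begin{lemma}\label{lem:pole}
Let $\lambda_0\in\mathcal U$ be generic and nonreal. There is a constant $c$ such that, for every network with weighted degrees at most one,
\[
\|(L-\lambda_0I)^{-1}\|_\infty\le c\,(1+\Gamma(L)).
\]
\end{lemma}

\begin{IEEEproof}
Assume $\Gamma(L)<\infty$. Choose $s_0$ with $\re s_0>0$ and $Q(s_0,\lambda_0)=0$. Then $P_0=P(s_0,\lambda_0)\ne0$. The matrix $X=\int_0^\infty e^{-s_0t}h(t,L)\,dt$ satisfies $\|X\|_\infty\le\Gamma(L)/\re s_0$. By analytic continuation from large $\re s$, it also satisfies $Q(s_0,L)X=P(s_0,L)$. Write
\begin{align*}
Q(s_0,\lambda)&=(\lambda-\lambda_0)Q_1(\lambda),\\
P(s_0,\lambda)&=P_0+(\lambda-\lambda_0)P_1(\lambda)
\end{align*}
with polynomials $P_1,Q_1$. Then
\[
P_0(L-\lambda_0I)^{-1}=Q_1(L)X-P_1(L).
\]
The claim follows because $\|L\|_\infty\le2$.
\end{IEEEproof}

\begin{lemma}\label{lem:graph}
Let $(d_k^-,d_k^+)_{k\ge0}$ be pairs of positive integers, periodic in $k$ with period $r$, such that $d_k^-+d_k^+\le d$ and $q=\prod_{k=0}^{r-1}d_k^+/d_k^->1$. Let $\mu$ be nonreal and $\sigma>0$. Suppose that every solution of
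\begin{equation}\label{eq:rec}
d_k^-(f_k-f_{k-1})+d_k^+(f_k-f_{k+1})=\mu f_k,\quad k\ge0,
\end{equation}
is $O(q^{-\sigma k/r})$. Then, for all large $N$, there is a connected simple $d$-regular graph with at most $N$ vertices whose Laplacian $\Delta$, with unit weights, satisfies
\[
\|(\Delta-\mu I)^{-1}\|_\infty\ge cN^\sigma .
\]
\end{lemma}

\begin{IEEEproof}
Let $n_0$ be a positive integer, to be fixed below. Define real numbers $n_{k+1}=n_kd_k^+/d_{k+1}^-$, which are of order $n_0q^{k/r}$. Take layers $V_0,\dots,V_R$ with $|V_k|=\lceil n_k\rceil$. Between $V_k$ and $V_{k+1}$ place
\[
\lfloor n_k/d_{k+1}^-\rfloor=\lfloor n_{k+1}/d_k^+\rfloor
\]
vertex-disjoint complete bipartite graphs, each with $d_{k+1}^-$ vertices in $V_k$ and $d_k^+$ vertices in $V_{k+1}$. They miss at most $d$ vertices on each side. All degrees are at most $d$. For $k<R$, all but at most $2d$ vertices of $V_k$ have $d_k^+$ neighbors in $V_{k+1}$ and, if $k>0$, have $d_k^-$ neighbors in $V_{k-1}$.

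Solve (\ref{eq:rec}) with $f_{-1}=f_0=1$, and let $f$ be the vector that equals $f_k$ on $V_k$. For the Laplacian $\Delta$ of the layered graph,
\begin{equation}\label{eq:residual}
(\Delta-\mu I)f=b+b',
\end{equation}
where $b$ is supported on $V_R$ and $b'$ on the exceptional vertices of the earlier layers. Their entries in $V_k$ are $O(q^{-\sigma k/r})$, uniformly in $n_0$ and $R$. Hence $\|b'\|_2\le c'$, with $c'$ independent of $n_0$ and $R$. Since $\Delta$ is symmetric,
\[
\|(\Delta-\mu I)^{-1}b'\|_2\le c'/|\im\mu| .
\]
Fix $n_0\ge(2c'/|\im\mu|)^2$. Then $(\Delta-\mu I)^{-1}b'$ has modulus at most $1/2$ at some vertex of $V_0$, where $f=1$. By (\ref{eq:residual}), $\|(\Delta-\mu I)^{-1}b\|_\infty\ge1/2$, and therefore
\[
\|(\Delta-\mu I)^{-1}\|_\infty\ge cq^{\sigma R/r}.
\]

To make the graph regular, take two copies and join each vertex of degree less than $d$ to its twin. On vectors that agree on the two copies, the Laplacian acts as before, so the norm of the resolvent does not decrease. After $d$ such steps the graph is $d$-regular and still has $O(q^{R/r})$ vertices. One of its connected components attains the norm. Take the largest $R$ for which there are at most $N$ vertices.
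\end{IEEEproof}

These lemmas lead to the first main result.

\begin{theorem}\label{thm:law}
Suppose that protocol (\ref{eq:protocol}) satisfies Assumption~\ref{as:euclid}, and let $\gamma$ be given by (\ref{eq:gamma}). There is a constant $c$ such that, for every $\varepsilon>0$ and all large $N$,
\[
N^{\gamma-\varepsilon}\le\Gamma_N\le N^{\gamma}(\ln N)^c .
\]
The lower bound does not need Assumption~\ref{as:euclid}. It is realized by regular graphs with a common link weight, where the degree and the weight do not depend on $N$.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} If $\gamma=0$, a fixed network of two units with $h(\cdot,L)\not\equiv0$ suffices. Otherwise let $0<\sigma<\gamma$. There are $q>1$ and $\zeta$ with $\sigma<\re\zeta<1/2$ and $\Lambda(q,\zeta)\in\mathcal U$. The set $\mathcal U$ is open and $\Lambda(q,\cdot)$ is an open map. After a small perturbation, we may therefore assume that $q=d^+/d^-$ is rational and that, for some $\alpha\in(0,1)$, the number $\lambda_0=\alpha\Lambda(q,\zeta)$ is a generic nonreal point of $\mathcal U$.

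Use the constant sequence $(d^-,d^+)$ in Lemma~\ref{lem:graph}, with $d=d^-+d^+$ and $\mu=d\Lambda(q,\zeta)$. By (\ref{eq:Lambda}), the characteristic roots of (\ref{eq:rec}) are $q^{-\zeta}$ and $q^{\zeta-1}$. Both have modulus less than $q^{-\sigma}$. The Laplacian $L=\alpha\Delta/d$ belongs to $\mathcal L_N$ for large $N$, and $\|(L-\lambda_0I)^{-1}\|_\infty\ge cN^\sigma$. Lemma~\ref{lem:pole} gives $\Gamma(L)\ge cN^\sigma$ for large $N$. As $\sigma<\gamma$ is arbitrary, the lower bound follows.

\emph{Upper bound.} If $\gamma=1/2$, use $\Gamma_N\le M\sqrt N$. Otherwise let $N$ be large and put
\[
\epsilon_N=\frac1{\ln N},\qquad
\theta=\frac{1-2\gamma}{1+3\epsilon_N},\qquad
\rho=\frac{\epsilon_N\theta\sqrt{1-\theta^2}}{6}.
\]
Then $\rho\ge c(\ln N)^{-2}$, and $p=2/(1-\theta)$ satisfies $N^{1/p}\le e^{3/2}N^\gamma$.

For $j=0,1,2$, let $K^j$ be $K_\theta$ stretched vertically by $1+j\epsilon_N$. By Lemma~\ref{lem:lens}, $K^2\subset K_{\theta'}$ for some $\theta'<1-2\gamma$. The numbers $\Lambda(q,\zeta)$ with $(1-\theta')/2\le\re\zeta<1/2$ are dense in $1-K_{\theta'}$, and by (\ref{eq:gamma}) none of them lies in the open set $\mathcal U$. Hence
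\begin{equation}\label{eq:miss}
(1-K^2)\cap\mathcal U=\emptyset .
\end{equation}

Write $\delta(w)=1-|\re w|$. Lemma~\ref{lem:lens} gives two further facts.
\begin{enumerate}
\item[(a)] For $j=0,1$ and $w\in K^j$, the disc of radius $\rho\delta(w)$ about $w$ lies in $K^{j+1}$. Indeed, the extra stretch leaves a vertical margin of at least $\epsilon_N\theta\delta(w)/2$. A displacement of length $l\le\delta(w)$ reduces this margin by at most $3l/\sqrt{1-\theta^2}$.
\item[(b)] On $K^1$ we have $\delta(w)+|\im w|\le\delta(w)/\rho$. On its boundary, $|dw|\le|d\re w|/\rho$.
\end{enumerate}

We first extend the bound on $h$ from real to complex eigenvalues. Let $m\ge1$ bound the degrees of $P$ and $Q$ in each variable. Fix $s$ with $\re s>0$ and $w\in K^1$ with $\delta=\delta(w)>0$. Let
\[
\mathcal I=[\re w-\delta,\re w+\delta]\subset[-1,1].
\]
By (b), $|\xi-w|\le\delta/\rho$ for $\xi\in\mathcal I$. By (\ref{eq:miss}) and (a), every zero $w_0$ of the polynomial $Q(s,1-\cdot)$ satisfies $|w-w_0|\ge\rho\delta$. Thus $|\xi-w_0|\le2\rho^{-2}|w-w_0|$. Multiplying over the zeros gives
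\[
\max_{\xi\in\mathcal I}|Q(s,1-\xi)|\le(2\rho^{-2})^m|Q(s,1-w)| .
\]
Lagrange interpolation at $m+1$ equally spaced points of $\mathcal I$ gives
\[
|P(s,1-w)|\le c\rho^{-m}\max_{\xi\in\mathcal I}|P(s,1-\xi)| .
\]
Assumption~\ref{as:euclid} gives $|P(s,1-\xi)|\le M|Q(s,1-\xi)|/\re s$ on $\mathcal I$. Together, these show that $|H(s,1-w)|\le c\rho^{-3m}/\re s$. By Lemma~\ref{lem:kreiss}, and by continuity at $w=\pm1$,
\begin{equation}\label{eq:hbound}
|h(t,1-w)|\le c\rho^{-3m},\qquad t\ge0,\ w\in K^1 .
\end{equation}

Now let $L\in\mathcal L_N$, $W=I-L$ and $\mathcal R(w)=(wI-W)^{-1}(I-J)$. The singularity of $\mathcal R$ at $w=1$ is removable. By (\ref{eq:gap}), its poles lie in the interior of $K^1$. Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
h(t,L)=h(t,0)J+\frac1{2\pi\ii}\oint_{\partial K^1}h(t,1-w)\mathcal R(w)\,dw .
\end{equation}
If $w\in\partial K^1$ and $w'\in K^0$, then (a) gives
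\[
|w-w'|\ge\rho\delta(w')\ge\rho\big(\delta(w)-|w-w'|\big).
\]
So $\operatorname{dist}(w,K_\theta)\ge\rho\delta(w)/2$. Since $\|I-J\|_p\le2$, Lemma~\ref{lem:lens} yields
\[
\|\mathcal R(w)\|_\infty\le N^{1/p}\|\mathcal R(w)\|_p\le\frac{4N^{1/p}}{\rho\,\delta(w)} .
\]
We use this bound where $\delta(w)\ge\rho N^{-5}$. By (b), the rest of the contour has length at most $4N^{-5}$ and lies within $N^{-5}$ of $\pm1$. There, (\ref{eq:gap}) gives $\|\mathcal R\|_\infty\le\sqrt N\|\mathcal R\|_2\le2N^{9/2}$. Hence
\[
\oint_{\partial K^1}\|\mathcal R(w)\|_\infty|dw|\le c\rho^{-2}N^{1/p}\ln(N^5/\rho).
\]
Substituting this bound and (\ref{eq:hbound}) into (\ref{eq:cauchy}) completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:ring}
Under Assumption~\ref{as:euclid}, exactly one of the following holds.
\begin{enumerate}
\item The step response grows exponentially in time on some directed ring with a common link weight in $(0,1)$, and $\Gamma_N$ grows as a positive power of $N$.
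\item It grows exponentially on no such ring, and $\Gamma_N\le(\ln N)^c$ for large $N$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The numbers $\Lambda(q,\zeta)$ with $q>1$ and $0<\re\zeta<1/2$ form a dense subset of the disc $|\lambda-1|\le1$. So $\gamma>0$ if and only if $\mathcal U$ meets this disc. The ring Laplacians are diagonalizable, and their eigenvalues $\alpha(1-e^{2\pi\ii j/n})$ also form a dense subset of the disc. If $\mathcal U$ meets the disc, it contains a generic ring eigenvalue, whose response has a pole with positive real part. Otherwise no ring has such a pole. Apply Theorem~\ref{thm:law}.
\end{IEEEproof}

\begin{remark}
The sector of half-angle $\arcsin\theta$ in Lemma~\ref{lem:lens} is the classical one for symmetric Markov semigroups \cite{liskevich,haase}, and a bounded holomorphic calculus is known on every larger sector \cite{carbonaro}. These results already bound responses such as $e^{-tL^2}$ from above. Theorem~\ref{thm:law} identifies the exact region $K_\theta$, which is needed for a general protocol, and shows that finite regular graphs attain the resulting exponent.
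\end{remark}

\begin{remark}\label{rem:discrete}
Theorem~\ref{thm:law} also holds in discrete time. Put $H=\sum_{k\ge0}h(k,\lambda)s^{-k-1}$ and replace $\re s$ by $|s|-1$ throughout, including in the definition of $\mathcal U$. In Lemma~\ref{lem:pole}, take $X=\sum_kh(k,L)s_0^{-k-1}$. In Lemma~\ref{lem:kreiss}, use
\[
(k+1)f(k)=-\frac1{2\pi\ii}\oint s^{k+1}F'(s)\,ds
\]
on the circle $|s|=1+1/(k+1)$. The other steps are unchanged.
\end{remark}

\section{Power control based on initialization-free observers}

The next lemma shows that the unstable set of every initialization-free observer comes close to the positive real axis near the origin.

\begin{lemma}\label{lem:ray}
Let Assumption~\ref{as:free} hold and let $\pi/4<\psi_0<\pi/2$. There is a $\psi$ with $0<|\psi|<\psi_0$ such that $le^{\ii\psi}\in\mathcal U$ for all small $l>0$.
\end{lemma}

\begin{IEEEproof}
Consider rings of at least five units in which each unit is linked to its two nearest units on either side. They are $4$-regular. With weights $1/5$, their eigenvalues are $(4-2\cos\phi-2\cos2\phi)/5$ with $\phi\in2\pi\mathbb Q$. Let $\mathcal S$ be the set of these eigenvalues in $(0,1]$. It is dense in $[0,1]$.

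Apply Assumption~\ref{as:free} along an eigenvector. For $\lambda\in\mathcal S\cup\{0\}$, the system $(A(\lambda),B(\lambda),C(\lambda),D(\lambda))$ has bounded state for every initial state and constant input. Its output tends to zero if $\lambda\in\mathcal S$, and to the input if $\lambda=0$. By density, $A(\lambda)$ has no eigenvalue with positive real part for any $\lambda\in[0,1]$.

By boundedness, the eigenvalue $0$ of $A(0)$, if present, is semisimple. Near $\lambda=0$, an analytic change of basis separates the eigenvalues near $0$ from the others \cite[Ch.~II]{kato}. The corresponding block vanishes at $\lambda=0$, so it equals $\lambda S(\lambda)$ with $S$ analytic. Splitting $S$ in the same way gives
\[
A(\lambda)=\operatorname{diag}\big(A_1(\lambda),\lambda S_2(\lambda),\lambda S_3(\lambda)\big),
\]
where $A_1(0)$ and $S_2(0)$ are invertible and $S_3(0)$ is nilpotent. Some blocks may be empty. Partition $B$ and $C$ accordingly. Let $G_j(s,\lambda)$ be the transfer function of block $j$, so that
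\[
sH=D+G_1+G_2+G_3 .
\]

At $\lambda=0$, blocks $2$ and $3$ are pure integrators. Boundedness forces $B_2(0)=0$ and $B_3(0)=0$. Since the limiting output does not depend on the initial state, also $C_2(0)=0$ and $C_3(0)=0$. It follows that $D(0)+G_1(0,0)=1$ and
\[
G_2(0,\lambda)=-C_2(\lambda S_2)^{-1}B_2=O(\lambda).
\]
For $\lambda\in\mathcal S$, we have $sH(s,\lambda)\to0$ as $s\downarrow0$. Hence, for small $\lambda\in\mathcal S$,
\[
\lim_{s\downarrow0}G_3(s,\lambda)=-1+O(\lambda)\ne0 .
\]
A strictly proper rational function with a finite nonzero value at $0$ has a nonzero pole. Let $s_\lambda$ be such a pole of $G_3$. It is an eigenvalue of $\lambda S_3(\lambda)$, so $s_\lambda=o(\lambda)$. For small $\lambda$ it is therefore not a pole of $G_1$ or $G_2$, and $Q(s_\lambda,\lambda)=0$.

Near $\lambda=0$, the roots of $Q(\cdot,\lambda)$ are given by finitely many convergent Puiseux series \cite[Ch.~II]{kato}. One of them is nonzero and $o(\lambda)$ along a sequence tending to $0$. Its leading term is thus $b\lambda^\kappa$, with $b\ne0$ and rational $\kappa>1$. For every real $\psi$, the polynomial $Q(\cdot,le^{\ii\psi})$ then has a root
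\[
b\,l^\kappa e^{\ii\kappa\psi}(1+o(1)),\qquad l\downarrow0 .
\]
It suffices to find $\psi$ with $0<|\psi|<\psi_0$ and $\re(be^{\ii\kappa\psi})>0$.

If $\kappa\ge2$, such a $\psi$ exists because $\kappa\psi$ ranges over an interval longer than $\pi$. If $1<\kappa<2$, the absence of unstable roots for $\lambda\in[0,1]$ gives $\re(be^{2\pi\ii\kappa j})\le0$ for every integer $j$. As $\kappa$ is not an integer, these numbers sum to zero over a period in $j$. Hence $\re b=0$, and a small $\psi$ of the appropriate sign works.
\end{IEEEproof}

\begin{theorem}\label{thm:free}
Let $\gamma_*=(2-\sqrt2)/4$.
\begin{enumerate}
\item Suppose that protocol (\ref{eq:protocol}) satisfies Assumption~\ref{as:free}. For every $\varepsilon>0$ and all large $N$, some connected simple $4$-regular graph with at most $N$ units and link weights $1/5$ has $\Gamma(L)\ge N^{\gamma_*-\varepsilon}$.
\item Protocol (\ref{eq:bilap}) satisfies Assumptions~\ref{as:euclid} and \ref{as:free}, and has $\Gamma_N\le N^{\gamma_*}(\ln N)^c$ for large $N$.
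\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Fix $0<\sigma<\gamma_*=(1-\sin\frac\pi4)/2$. Choose $\psi_0\in(\pi/4,\pi/2)$ with $\sigma<(1-\sin\psi_0)/2$, and take $\psi$ from Lemma~\ref{lem:ray}.

We apply Lemma~\ref{lem:graph} with $d=4$. One period consists of $r_1$ pairs $(1,3)$, then $r_2$ pairs $(2,1)$, then $\ell$ pairs $(2,2)$. Thus $q=3^{r_1}2^{-r_2}=e^{2a}$. Since $\ln3/\ln2$ is irrational, $r_1$ and $r_2$ can be chosen to make $a>0$ arbitrarily small. Put
\[
\nu=a^2(1+e^{2\ii\psi}),\qquad\mu=2\nu/\ell^2 .
\]
Both numbers have argument $\psi$. With $f_k'=\ell(f_k-f_{k-1})$, recurrence (\ref{eq:rec}) becomes
\[
f_{k+1}'=\frac{d_k^-}{d_k^+}f_k'-\frac{2\nu}{d_k^+\ell}f_k,\qquad
f_{k+1}=f_k+\frac{f_{k+1}'}{\ell}.
\]
For fixed $r_1,r_2$ and $\ell\to\infty$, the matrix that advances $(f_k,f_k')$ by one period tends to
\[
T=\exp\begin{pmatrix}0&1\\-\nu&0\end{pmatrix}\cdot\begin{pmatrix}1&0\\0&q^{-1}\end{pmatrix}.
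\]
This matrix has determinant $q^{-1}$ and trace $(1+q^{-1})\cos\sqrt\nu$. Its eigenvalues are therefore $q^{-(1\pm\eta)/2}$, where
\[
\cosh a\eta=\cosh a\cos\sqrt\nu=1-\tfrac12a^2e^{2\ii\psi}+O(a^4).
\]
We may choose $\eta$ so that $\eta\to\ii e^{\ii\psi}$ as $a\to0$. Then $|\re\eta|\to|\sin\psi|<1-2\sigma$.

Fix $r_1,r_2$ with $a$ so small that the spectral radius of $T$ is less than $q^{-\sigma}$. Then fix $\ell$ so large that the same holds for the actual period matrix, and that $\lambda_0=\mu/5$ is a generic point of $\mathcal U$. The latter is possible by Lemma~\ref{lem:ray}. Lemmas~\ref{lem:graph} and \ref{lem:pole}, with $L=\Delta/5$, give $\Gamma(L)\ge cN^\sigma$ for large $N$. As $\sigma<\gamma_*$ is arbitrary, the claim follows.

2) Here $\dot z=-Ly$ and $y(t)=e^{-tL^2}(u+Lz(0))$. The output tends to $Ju$ exponentially, so $z$ is bounded. Moreover $h=e^{-t\lambda^2}$, so both assumptions hold. We have $Q=s+\lambda^2$, and $\mathcal U=\{\re\lambda^2<0\}$ misses the sector $|\arg\lambda|\le\pi/4$. By Lemma~\ref{lem:lens}, it misses $1-K_{1/\sqrt2}$. Hence $\gamma\le\gamma_*$, and Theorem~\ref{thm:law} applies.
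\end{IEEEproof}

We now close the loop. Fix a nominal energy $\bar x>0$. Under Assumption~\ref{as:free}, protocol (\ref{eq:protocol}) has an equilibrium $z^*$ for the input $\bar x\one$, since any limit point of the time averages of a bounded trajectory is one. Its output is $\bar x\one$. The observer is started at rest at $z^*$. For (\ref{eq:yang}) we take $z^*=0$, which is the initialization used in the simulations of \cite{yang}.

\begin{theorem}\label{thm:bess}
Consider the BESS (\ref{eq:bess}) with the observer (\ref{eq:pt}) and $z(0)=z^*$. Fix $\bar x,p_a,g>0$ and $0<\varepsilon<\gamma_*$.
\begin{enumerate}
\item Let Assumption~\ref{as:free} hold and let $N$ be large. There are a $4$-regular network with at most $N$ units and initial energies with
\[
|x_i(0)-\bar x|\le N^{-\gamma_*+\varepsilon}\,\bar x
\]
such that, for every $\beta$, every rating $p_{\max}$ and all sufficiently small $t_b$, no solution on $[0,t_b)$ keeps $|p_i|\le p_{\max}$ for all $i$.
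\item Let the observer be (\ref{eq:yang}), let $N$ be large, and let $L\in\mathcal L_N$ and
\[
|x_i(0)-\bar x|\le N^{-\gamma_*-\varepsilon}\,\bar x .
\]
For every $\beta$ and all sufficiently small $t_b$, every Filippov solution extends to $[0,t_b)$ and satisfies $2p_a/3\le p_i\le3p_a/2$. Moreover $y_i-x_a\to0$ as $t\uparrow t_b$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Put $\tau(t)=g\ln\frac{t_b}{t_b-t}$, so that $\dot\tau=k$, and $\tilde x=x(0)-\bar x\one$.

1) Apply Theorem~\ref{thm:free} with $\varepsilon/2$. For large $N$ it gives a network, a time $\tau_*$, a unit $i$ and an admissible $\tilde x$ with $(h(\tau_*,L)\tilde x)_i\le-2\bar x$. For large $N$ we also have $x_i(0)\ge3\bar x/4$ and $y_i(0)=\bar x+(D(L)\tilde x)_i>0$, because $\|D(L)\|_\infty$ is bounded independently of $N$.

Suppose that a solution respects the rating. Then $\|x(t)-x(0)\|_\infty\le p_{\max}t_b$, and
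\[
\frac{dz}{d\tau}=A(L)z+B(L)x+\frac vk,\qquad\Big\|\frac vk\Big\|_\infty\le\frac{\beta t_b}{g}.
\]
Variation of constants gives
\[
y=\bar x\one+h(\tau,L)\tilde x+O(t_b),
\]
uniformly for $0\le\tau\le\tau_*$. For small $t_b$, the continuous function $y_i$ therefore changes sign while $x_i\ge\bar x/2$. But the rating implies $|y_i|\ge x_ip_a/p_{\max}$, a contradiction.

2) We have $\dot y=-kL^2y+Lv+\dot x$ and $y(0)=x(0)$. Hence
\begin{multline}\label{eq:duhamel}
y(t)=\bar x\one+e^{-\tau(t)L^2}\tilde x\\
+\int_0^te^{-(\tau(t)-\tau(t'))L^2}(Lv+\dot x)(t')\,dt' .
\end{multline}
As long as $|p_i|\le2p_a$ for all $i$,
\begin{align*}
\|y-\bar x\one\|_\infty&\le\Gamma_N\big(\|\tilde x\|_\infty+2(\beta+p_a)t_b\big),\\
\|x-\bar x\one\|_\infty&\le\|\tilde x\|_\infty+2p_at_b .
\end{align*}
By Theorem~\ref{thm:free}, both bounds are at most $\bar x/5$ when $N$ is large and $t_b$ is small. This gives $2/3\le p_i/p_a\le3/2$. By continuity, the level $2p_a$ is never reached, and the solution extends to $[0,t_b)$. Finally, $Jy=x_a\one$. Applying $I-J$ to (\ref{eq:duhamel}) and using dominated convergence gives $(I-J)y\to0$ as $t\uparrow t_b$.
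\end{IEEEproof}

\begin{remark}
The proof of \cite[Lemma~2]{yang} uses a bound on $\|\dot x\|_\infty$ that is fixed in advance. By Theorem~\ref{thm:bess}, no such bound holds over all networks and deadlines when the estimates are fed back from the start. This is so for any fixed interval of initial energies of positive length, however narrow. Replacing the observer by another initialization-free one of the form (\ref{eq:pt}) does not help.
\end{remark}

\begin{remark}\label{rem:escape}
Each restriction behind the lower bound in Theorem~\ref{thm:free} is needed. The following three standard observers all have the response $e^{-tL}u$, with peak one.
\begin{itemize}
\item The observer $\dot z=Ly$, $y=u-z$ needs the initialization $\one^Tz(0)=0$.
\item The observer $\dot z=y$, $y=u-Lz$ has an unbounded state.
\item The observer $\dot z_{ij}=y_i-y_j$, $y_i=u_i-\frac12\sum_ja_{ij}(z_{ij}-z_{ji})$ stores and sends a separate variable for each link.
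\end{itemize}
Knowledge of $N$ also suffices. Take $y=u-Lz$, $\dot z=y-z'$ and $\dot z'=-Lz'+b(y-z')$, which is initialization-free with bounded states for $b>0$. Here $h(t,0)=1$. For $\lambda\in[N^{-4},2]$, the modal system is exponentially stable even at $b=0$, where $h=e^{-t\lambda}$. So $h\to e^{-t\lambda}$ as $b\to0$, uniformly in $t$ and in such $\lambda$. Thus $\Gamma_N\le2$ once $b$ is small enough in terms of $N$.
\end{remark}

\begin{remark}
The lower bound in Theorem~\ref{thm:free} extends to two other classes.

First, let $z(k+1)=A(L)z(k)+B(L)u$ be a discrete-time observer that satisfies Assumption~\ref{as:free}. The trajectories of $\dot z=(A(L)-I)z+B(L)u$ are the averages $e^{-t}\sum_kt^kz(k)/k!$. This continuous-time observer also satisfies the assumption, and its peak is no larger.

Second, let the units compute $\dot z_i$ and $y_i$ in a fixed number of broadcast rounds, using common $C^1$ maps that are symmetric in the four neighbors. Suppose there is an equilibrium that is the same at all units, with the following property. On each network, a perturbation of $z(0)$ and of the constant input of small size $l$ leaves the state within $O(l)$ of the equilibrium, and gives $\|y(t)-Ju\|_\infty\le l\,b(t)$ for a function $b(t)\to0$. The linearization has the form (\ref{eq:protocol}), because summation over neighbors is $4I-5L$. Dividing by $l$ and letting $l\to0$ shows that it satisfies Assumption~\ref{as:free}. The lower bound thus holds for the response to small steps.
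\end{remark}

\section{Examples}

All examples in this section are computed in closed form.

\begin{example}
An estimate can change sign with only three units. On the path with unit weights, the corner entry of $e^{-\tau L^2}$ is $(2-3e^{-\tau}+e^{-9\tau})/6$ \cite{gregorio}. At $\tau=(\ln3)/8$ it equals $\frac13-\frac49\,3^{-1/8}\approx-0.0541$. For the energies $(20,1,1)$, protocol (\ref{eq:bilap}) then gives $y_3\approx-0.028$, while the true average is $22/3$. On large networks, Theorem~\ref{thm:bess} replaces the ratio $20$ by a ratio arbitrarily close to one.
\end{example}

\begin{example}
Consider the proportional-integral observer of \cite{freeman} with the gains
\[
\dot y=b(u-y)-2Ly+Lz,\qquad\dot z=-Ly,\qquad b>0 .
\]
It satisfies Assumption~\ref{as:free}, and $H=b/((s+\lambda)^2+bs)$. For $\lambda\ge0$, the poles are real, nonpositive and at least $b$ apart, so $0\le h\le1$.

An unstable pole can be written as $s=-b\xi^2$, with $\re\xi^2<0$ and $\lambda=b\xi(1+\xi)$. Up to conjugation, $\pi/4<\arg\xi<3\pi/4$, and then $\pi/4<\arg\lambda<3\pi/2$. So $\mathcal U$ misses the sector $|\arg\lambda|\le\pi/4$. By Theorems~\ref{thm:law} and \ref{thm:free}, $\Gamma_N=N^{\gamma_*+o(1)}$ for every $b>0$.
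\end{example}

\begin{example}
Let $\ddot y+2\xi L\dot y+L^2y=0$, with $y(0)=u$, $\dot y(0)=0$ and $\xi>0$. For $\lambda\ge0$, the response is a bounded function of $\lambda t$. If $\xi\ge1$, this is serial consensus \cite{hansson}. Then $\mathcal U$ is the open left half-plane and $\gamma=0$.

If $\xi<1$, then $\mathcal U$ is the complement of the sector $|\arg\lambda|\le\arcsin\xi$, and Lemma~\ref{lem:lens} gives $\gamma\le(1-\xi)/2$. Take $\eta=-\ii e^{\ii\psi}$ in (\ref{eq:Lambda}), with $\arcsin\xi<\psi<\pi/2$. Then $\re\zeta=(1-\sin\psi)/2$, and $\Lambda\sim a^2e^{\ii\psi}\cos\psi$ lies in $\mathcal U$ for small $a$. Hence
\[
\Gamma_N=N^{(1-\xi)/2+o(1)} .
\]
Any damping below the critical value costs a power of $N$.
\end{example}

\begin{example}
Consider averaging with a fixed momentum $0<b<1$,
\[
y(k+1)=(1+b)Wy(k)-by(k-1),
\]
with $y(0)=y(-1)=u$. With $w=1-\lambda$, we have $Q=s^2-(1+b)ws+b$. Both roots lie in the closed unit disc exactly when $w$ lies in the filled ellipse with semiaxes $1$ and $(1-b)/(1+b)$. One root always has modulus at most $\sqrt b$, so the Euclidean peak is bounded. Comparing semiaxes and using Remark~\ref{rem:discrete} gives $\gamma=(1-\theta)/2$, where $\theta$ solves
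\[
\max_{a>0}\frac{\sinh\theta a}{\cosh a}=\frac{1-b}{1+b}.
\]
Every positive momentum gives $\gamma>0$, and $\gamma\to1/2$ as $b\to1$. Here the exponent is set by the widest part of $K_\theta$, so a sector bound would not determine it.
\end{example}

\section{Conclusions}

For linear protocols that are identical at all units, are not tuned to the network and have bounded Euclidean peak, the worst overshoot on undirected networks has been determined up to a factor $N^{o(1)}$. Among initialization-free average observers with bounded states, the least possible exponent is $(2-\sqrt2)/4$. The same exponent limits the spread of stored energies under proportional power allocation with constant demand and short deadlines. Within the linear designs considered, Remark~\ref{rem:escape} shows which requirements can be given up to avoid this limit. The results are asymptotic and concern the worst network. Observers whose leading terms are nonsmooth, and observers with several independent time-varying gains, are not covered and remain to be studied.

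\end{document}
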